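# Gated dynamic programming for optimal change-point detection with prescribed directions of change

Claude

*Autonomous unpublished manuscript*

## Abstract

For a convex loss with one real parameter, Rigaill's pruned dynamic programming (DP) algorithm splits $n$ observations into $K$ optimal segments in $O(Kn^2)$ worst case time. The same bound is quoted for its extension to peak detection, where the changes must alternately go up and down. We consider the general problem in which each change is prescribed to be non-decreasing, non-increasing or free. We solve it exactly in $O(Kn\,\alpha(n)\log^4 n\log K)$ unit-cost operations, where $\alpha$ is the inverse Ackermann function. The algorithm is deterministic for the quadratic loss. A randomized version handles any continuous convex loss on a compact interval, provided that values, minimizers and level sets of segment costs take constant time to compute. It is always exact, and the bound holds in expectation on every input. The main step is to show that the constraints can be decoupled by $O(Kn\log n)$ thresholds computed in advance. Under the same assumptions, the penalized problem on a fixed graph of such constraints, with non-negative penalties, takes $O(n\,\alpha(n)\log^4 n)$ operations.

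## 1 Introduction

In many applications of change-point detection the direction of the changes is known beforehand. A peak in a genomic profile, for example, is a rise followed by a fall [7]. When the directions are free, the pruned DP of Rigaill [13] finds the best segmentation in $K$ segments for a convex loss in $O(Kn^2)$ time and $O(Kn)$ space. It is usually much faster, but a linear trend attains the quadratic bound. Other pruning rules have since been proposed [11, 12, 16, 18, 20].

Constraints on the directions make adjacent segments dependent. Hardwick and Stout [5] treat the monotone case in $O(Kn)$ time for the quadratic loss, and Haiminen et al. [4] treat the unimodal case in $O(Kn^2)$. For peaks, the first algorithm was a quadratic heuristic [7]. The closest work to ours is that of Hocking, Rigaill, Fearnhead and Bourque [8]. They extend the pruned DP to arbitrary directions, observe log-linear run-times, and quote a worst case of $O(Kn^2)$. Penalized versions are given in [9, 17]. We know of no earlier subquadratic worst case bound for general directions, or even for alternating ones.

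Here we prove a bound that is linear in $Kn$, up to logarithms, for every choice of directions. Let $Y_1,\dots,Y_n$ be the observations and $D$ a compact interval. We assume throughout that each $\gamma(Y_i,\cdot):D\to\mathbb R$ is continuous and convex, and we write

$$g_{s,t}(\mu)=\sum_{i=s+1}^{t}\gamma(Y_i,\mu).$$

Fix a word $\sigma\in\{\uparrow,\downarrow,*\}^{K-1}$. A *fit* of the first $t$ points in $k\le K$ segments consists of integers $0=\tau_0<\dots<\tau_k=t$ and values $\mu_1,\dots,\mu_k\in D$ such that

$$\mu_j\le\mu_{j+1}\ \text{ if }\sigma_j=\uparrow,\qquad \mu_j\ge\mu_{j+1}\ \text{ if }\sigma_j=\downarrow .$$

We compute, for all $k$ and $t$,

$$C_{k,t}=\min_{\text{fits}}\ \sum_{j=1}^k g_{\tau_{j-1},\tau_j}(\mu_j).$$

The word $**\cdots*$ gives the problem of [13], and $\uparrow\downarrow\uparrow\downarrow\cdots$ gives the peak problem of [8].

We count one unit of time for real arithmetic and for each of the following operations, given $s<t$:

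- **(O1)** evaluate $g_{s,t}(\mu)$;
- **(O2)** find the smallest minimizer $\hat\mu(s,t)$ of $g_{s,t}$ on $D$;
- **(O3)** find the interval $\{\mu\in D\mid g_{s,t}(\mu)\le c\}$.

Minima and roots are also counted as $O(1)$ in [13]. When the loss is written in a fixed basis of functions, cumulative sums give the coefficients of any $g_{s,t}$. For the quadratic loss $(Y_i-\mu)^2$ one can take $D=[\min Y_i,\max Y_i]$.

Section 2 explains the idea of the algorithm, Section 3 describes it and Section 4 gives an example. Section 5 contains the main result, Theorem 5.2. Section 6 treats penalized problems. The longer proofs are in the appendix.

## 2 From the pruned to the gated DP algorithm

Let $H_{k,t}(\mu)$ be the best cost of a fit whose last value is $\mu$. If $\sigma_{k-1}=\uparrow$, the update equation of [8] is

$$H_{k,t}(\mu)=\gamma(Y_t,\mu)+\min\Big\{H_{k,t-1}(\mu),\ \min_{\nu\le\mu}H_{k-1,t-1}(\nu)\Big\}.$$

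For a free change the inner minimum is the number $C_{k-1,t-1}$. The bound of $2t-1$ intervals in [13] relies on this. For a constrained change the inner minimum is a function of $\mu$, so each position passes a whole function to the next segment.

We replace that function by a few numbers. The constraint $\nu\le\mu$ holds if and only if $\nu\le\theta\le\mu$ for some threshold $\theta$. Once $\theta$ is fixed, the two sides of the change can be optimized separately.

Two difficulties remain. First, the values of an optimal fit could be any of the $\Theta(n^2)$ numbers $\hat\mu(s,t)$. We show that an average of $O(\log n)$ thresholds for each change and position is nevertheless enough. Second, a constraint may hold with equality, and then none of our thresholds need apply. We cross any run of such changes in a single transition.

## 3 Algorithm

Call change $j$ of a fit *tied* if $\sigma_j\ne *$ and $\mu_j=\mu_{j+1}$, and *open* otherwise. The open changes cut the data into *blocks*, on each of which the fit is constant. An optimal fit is *canonical* if it minimizes $\sum_j(\tau_j-\tau_{j-1})\mu_j$ among optimal fits. Canonical fits exist by compactness.

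**Proposition 3.1**

- **Mean.** *For $r<s<t$, $\hat\mu(r,t)$ lies in the closed interval with ends $\hat\mu(r,s)$ and $\hat\mu(s,t)$.*
- **Improvement.** *Suppose a canonical fit equals $x$ on $(u,v]$. Replace $x$ there by some $x'\neq x$ in the closed interval with ends $x$ and $\hat\mu(u,v)$. Then no fit with the same number of segments has the resulting values.*
- **Blocks.** *A canonical fit equals $\hat\mu(r,s)$ on each of its blocks $(r,s]$.*

**Proof** A convex function is strictly decreasing up to its smallest minimizer and non-decreasing afterwards. This gives Mean. It also shows that the replacement lowers the cost if $x'>x$. If $x'<x$, it lowers the sum of the fitted values without raising the cost. This gives Improvement. Finally, a small shift of a whole block preserves all constraints, so Improvement gives Blocks. ■

These three statements are unchanged if time, or the order of $D$, is reversed. We therefore describe the thresholds for $\uparrow$ only.

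**Definition 3.2** *Let $U\subset[\![1,n-1]\!]$ be contained in a set of $L$ consecutive integers. For $0\le r<s<t\le n$, put $\nu=\hat\mu(r,s)$, $\mu=\hat\mu(s,t)$ and $\ell=\min(s-r,t-s)$. The triple $(r,s,t)$ is a $(U,L)$-rise if $s\in U$, $\ell\le L$, $\nu<\mu$, and every $u\in U$ with $|u-s|<\ell/2$ satisfies*

$$\hat\mu(u,s)<\mu\ \text{ if }u<s,\qquad \hat\mu(s,u)>\nu\ \text{ if }u>s. \tag{1}$$

Inequalities of this kind underlie Tatti's pruning rule [20] and the convex hull rules of [15, 16]. There they serve to discard positions. We use them to select thresholds.

**Proposition 3.3** *In $O(L\log^2 2L)$ time one can compute a set $\Theta(U,L)\subset U\times D$ of $O(L\log 2L)$ pairs with the following property. For every $(U,L)$-rise $(r,s,t)$, it contains a pair $(s,\theta)$ with $\hat\mu(r,s)\le\theta\le\hat\mu(s,t)$.*

The proof is in Appendix A.1.

A *gate* $a$ has a rank $k_a$, a position $s_a$, a range $I_a$ for the value before it and a range $J_a$ for the value after it. For $1\le k<K$ and $k\le s<n$ we create the following gates of rank $k$ and position $s$.

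If $\sigma_k=*$, there is one gate, with $I=J=D$.

If $\sigma_k=\uparrow$, there is a gate with $I=D\cap(-\infty,\theta]$ and $J=D\cap[\theta,\infty)$ for each threshold $\theta$ of the following three kinds.

1. $(s,\theta)\in\Theta([\![1,n-1]\!],n)$.
2. $(s,\theta)\in\Theta(U_{s-k},K)$, where $U_d=\{d+j\mid\sigma_j=\uparrow\}\cap[\![1,n-1]\!]$.
3. $\theta=\hat\mu(s,s+i^+)$ or $\theta=\hat\mu(s-i^-,s)$, whenever these are defined. Here $i^\pm$ is the least $i\ge1$ with $\sigma_{k\pm i}=\downarrow$.

If $\sigma_k=\downarrow$, we do the same with the arrows exchanged and the order of $D$ reversed, keeping the same numbers $\hat\mu(s,t)$.

We add a start gate of rank and position $0$, with $J=D$. For $1\le k\le K$ and $k\le t\le n$ we add a terminal gate of rank $k$ and position $t$, with $I=D$ and $J=\emptyset$.

A pair of the first kind gives at most $K$ gates. There are at most $n$ sets $U_d$, and a pair in $\Theta(U_d,K)$ gives one gate. Hence there are $O(Kn\log n)$ gates, and they are built in $O(Kn\log^2n)$ time.

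**Theorem 3.4 (Separation)** *In a canonical fit of any prefix in any number of segments up to $K$, every open change $j$ passes through a gate. That is, some non-terminal gate $a$ has $k_a=j$, $s_a=\tau_j$, $\mu_j\in I_a$ and $\mu_{j+1}\in J_a$.*

The proof is in Appendix A.2.

Put $d_a=s_a-k_a$, and write $a\prec b$ if $k_a<k_b$ and $d_a\le d_b$. This says that $(s_a,s_b]$ can be cut into $k_b-k_a$ non-empty segments. Set $F=0$ at the start gate and, with $\min\emptyset=+\infty$,

$$F(b)=\min_{a\prec b}\ \min_{\mu\in J_a\cap I_b}\big\{F(a)+g_{s_a,s_b}(\mu)\big\}. \tag{2}$$

**Proposition 3.5** *At the terminal gate of rank $k$ and position $t$, $F$ equals $C_{k,t}$.*

**Proof** Take a chain of transitions in (2) from the start to this gate. For each transition, cut $(s_a,s_b]$ into $k_b-k_a$ segments and give them all the value $\mu$. The constraints between these segments hold with equality, and the ranges enforce those at the gates. We obtain a fit, so $F\ge C_{k,t}$. Conversely, by Theorem 3.4 the blocks of a canonical fit form such a chain. ■

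We evaluate (2) by multidimensional divide-and-conquer [2]. A *dyadic interval* is a set $[\![jw,(j+1)w-1]\!]$, where $j\ge0$ and $w$ is a power of two. If its size is at least 2, we denote the lower and upper halves of a dyadic interval $P$ by $P^-$ and $P^+$. For integers $0\le x<y$, exactly one $P$ has $x\in P^-$ and $y\in P^+$, and its size is at most $2y$.

**Algorithm 1** Gated DP algorithm

```
Build the gates
F(start) := 0 ;  F(b) := +∞ for every other gate b
for each dyadic P with min P⁺ ≤ K, by increasing min P⁺, do
  for each dyadic Q with min Q⁺ ≤ n do
    Sources := {a not terminal | k_a ∈ P⁻, d_a ∈ Q⁻, F(a) < ∞}
    Targets := {b | k_b ∈ P⁺, d_b + 1 ∈ Q⁺}
    for all targets b at once, compute the minimum in (2) over a ∈ Sources
    if it is below F(b), update F(b) and store the minimizing (a, μ)
  end for
end for
```

We call each pass through the inner loop a *batch*. In a batch, every source $a$ and target $b$ satisfy $a\prec b$, and so $s_a<s_b$. Conversely, each pair $a\prec b$ determines exactly one $(P,Q)$. A gate $a$ is a target only when $\min P^+\le k_a$, and a source only when $\min P^+>k_a$. Thus $F(a)$ is final before it is used, and Algorithm 1 computes (2).

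## 4 An example

Take the signal $0,\ 0.5,\ 0.4,\ -0.5$ of [13], with the quadratic loss, $K=3$ and $\sigma=\downarrow\uparrow$.

For $(\tau_1,\tau_2)=(1,2)$ or $(1,3)$, the best fit is the constant $0.1$, of cost $0.62$. For $(2,3)$, it has segment values $0.25,-0.05,-0.05$ and cost $0.53$, so it is optimal. It does not extend the best two-segment fit of the first three points, which is the constant $0.3$. The gated DP finds it as follows.

**Step 1** The construction of Appendix A.1 includes the threshold $\hat\mu(2,4)=-0.05$ at position 2. This gives a gate $a$ of rank 1 with $I_a=[-0.05,0.5]$ and $J_a=[-0.5,-0.05]$.

**Step 2** The transition from the start gives $F(a)=g_{0,2}(0.25)=0.125$.

**Step 3** The terminal gate $b$ of rank 3 and position 4 has $d_b=d_a=1$, so $a\prec b$. This transition crosses the tied second change and gives $0.125+g_{2,4}(-0.05)=0.53$.

## 5 Worst case complexity

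The deterministic version uses one more operation.

- **(O4)** Given three functions $f_1,f_2,f_3$ of the form $c+g_{s,t}$ and three closed intervals $X_1,X_2,X_3\subset D$, decide whether some $p\in\mathbb R$ makes $\min_{\mu\in X_i}\{f_i(\mu)-p\mu\}$ strictly smaller for $i=2$ than for $i=1$ and $i=3$.

For the quadratic loss, this is a fixed first-order formula in a bounded number of real parameters. By quantifier elimination [19], it is decided by $O(1)$ arithmetic operations and comparisons.

**Proposition 5.1** *A batch with $N\ge2$ sources and targets in total can be solved exactly, using (O1)–(O3), in $O(N\alpha(N)\log^2N)$ expected time and $O(N\alpha(N)\log N)$ space. If (O4) also takes unit time, the same bounds hold deterministically.*

The proof is in Appendices A.3 and A.4.

**Theorem 5.2** *Let the loss be continuous and convex on a compact interval, with (O1)–(O3) taking unit time. Let $2\le K\le n$ and $\sigma\in\{\uparrow,\downarrow,*\}^{K-1}$. Algorithm 1 computes exactly all $C_{k,t}$ with $1\le k\le K$ and $k\le t\le n$. On every input it takes*

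$$O\big(Kn\,\alpha(n)\log^4n\,\log K\big)$$

*expected time and $O(Kn\,\alpha(n)\log^2n)$ space. An optimal fit for any $(k,t)$ can then be read in $O(k)$ time. If (O4) takes unit time, in particular for the quadratic loss, the same bounds hold deterministically.*

**Proof** Exactness follows from Proposition 3.5. The stored pairs $(a,\mu)$ give a chain, and hence a fit.

Store the gates in an array of lists indexed by $(k,d)$. Each cell, and so each gate, is used in $O(\log K\log n)$ batches. The batches therefore have total size $O(Kn\log^2n\log K)$ and are formed within that time. Each has size $N=O(Kn\log n)$, so $\log N=O(\log n)$ and $\alpha(N)=O(\alpha(n))$. It remains to sum the time bound of Proposition 5.1 over the batches, reusing the same space. ■

The Poisson loss $\mu-Y\log\mu$, used for counts in [8], is infinite at $0$ when $Y>0$. To cover it, replace $\log$ on $[0,1/(2n)]$ by its tangent at $1/(2n)$. The new loss is finite, convex and no larger than the old one. In an optimal fit for it, each block value minimizes the cost of the block, and so is the block mean. This mean is at least $1/n$ unless the block contains only zeros. In both cases the two losses agree, so the fit is also optimal for the Poisson loss.

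The space bound exceeds the $O(Kn)$ of the unconstrained pruned DP by a polylogarithmic factor. We have not implemented the algorithm and make no claim about its speed on typical data.

## 6 Penalized problems

Following [8, 17], the constraints can be described by a directed graph on $S$ states, with given initial and final states. Each edge carries a label in $\{\uparrow,\downarrow,*\}$ and a non-negative penalty. A fit may now have any number of non-empty segments. Their states must follow a walk from an initial to a final state, and each change obeys the label of its edge and pays its penalty.

The penalized peak model of [9] has two states. We do not cover the minimal jump sizes or edge-dependent losses that [17] also allows.

**Theorem 6.1** *For a fixed graph of this kind, and a loss as in Theorem 5.2, a fit of least penalized cost can be found in $O(n\,\alpha(n)\log^4n)$ expected time on every input. The bound is deterministic if (O4) takes unit time.*

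The proof is in Appendix A.5.

## A Lemmas and Proofs

### A.1 Thresholds

For a non-empty $V\subset[\![1,n-1]\!]$ and $s\in V$, define

$$\theta^-(s)=\max_{u\in V,\ u<s}\hat\mu(u,s),\qquad \theta^+(s)=\min_{u\in V,\ u>s}\hat\mu(s,u),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Lemma A.1** *All $\theta^\pm(s)$ can be computed in $O(|V|)$ time. For each $t>\max V$, at most one $s\in V$ satisfies $\theta^-(s)<\hat\mu(s,t)<\theta^+(s)$, and it can then be found in $O(\log 2|V|)$ time. The same holds for each $r<\min V$, with $\hat\mu(r,s)$ in place of $\hat\mu(s,t)$.*

**Proof** We pool adjacent violators, which needs only the Mean property (see [14]). Scan $V$ from left to right, keeping a partition of $(\min V,s]$ into pools. Append the next interval between consecutive points of $V$ as a new pool. Then merge the last two pools as long as their values of $\hat\mu$ are not strictly increasing. This takes $O(|V|)$ time in all.

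We claim that every pool $(x,y]$ satisfies

$$\hat\mu(x,u)\ge\hat\mu(x,y)\ge\hat\mu(u,y)\qquad\text{for } u\in V,\ x<u<y.$$

This is vacuous for a new pool. Suppose $(x,v]$ and $(v,y]$ are merged, and let $z=\hat\mu(x,y)$. By Mean, $\hat\mu(x,v)\ge z\ge\hat\mu(v,y)$, which settles $u=v$. For $u<v$ we have $\hat\mu(x,u)\ge\hat\mu(x,v)\ge z$, and there are two cases.

- If $\hat\mu(x,u)>z$, Mean forces $\hat\mu(u,y)\le z$.
- Otherwise $\hat\mu(x,v)=z$. Then $\hat\mu(u,v)$ and $\hat\mu(v,y)$ are both at most $z$, and so is $\hat\mu(u,y)$.

The case $u>v$ is symmetric, and the claim follows.

Any $(u,s]$ with $u\in V$ is a suffix of a pool followed by whole pools. By the claim and Mean, $\theta^-(s)$ is therefore the value of $\hat\mu$ on the last pool. A scan from the right gives $\theta^+$.

For the second statement, keep only the points of $V$ with $\theta^-<\theta^+$. Two such points $s<s'$ satisfy

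$$\theta^-(s)<\theta^+(s)\le\hat\mu(s,s')\le\theta^-(s').$$

If $\hat\mu(s',t)>\theta^-(s')$, Mean gives $\hat\mu(s,t)\ge\hat\mu(s,s')\ge\theta^+(s)>\theta^-(s)$. So the inequality $\hat\mu(\cdot,t)>\theta^-(\cdot)$ holds on a prefix of the kept points, and only the last point of this prefix can qualify. Binary search finds it. The statement for $r$ follows by reversing both time and the order of $D$. ■

**Proof of Proposition 3.3** For each power of two $w\le L$, consider each dyadic interval $W$ of size $w$ that meets $U$. Apply Lemma A.1 to $V=U\cap W$, and put the following pairs in $\Theta(U,L)$:

- $(s,\theta^-(s))$ and $(s,\theta^+(s))$ for $s\in V$, when these are finite;
- for each $t\le n$ among the $4w$ integers after $W$, the pair $(s,\hat\mu(s,t))$ given by the lemma, if there is one;
- for each $r\ge0$ among the $4w$ integers before $W$, the pair $(s,\hat\mu(r,s))$ given by the lemma, if there is one.

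For each $w$ there are $O(L/w)$ intervals, each giving $O(w)$ pairs in $O(w\log 2w)$ time. This proves the bounds on size and time.

Let $(r,s,t)$ be a rise, and let $w\ge1$ be the least power of two with $4w>\ell$. Then $w=1$ or $2w\le\ell$, so $w\le L$ and $w-1<\ell/2$. Take the interval $W$ of size $w$ containing $s$. Condition (1) applies throughout $V$, so $\theta^-(s)<\mu$ and $\theta^+(s)>\nu$.

If $\theta^-(s)\ge\nu$ or $\theta^+(s)\le\mu$, that number is the required threshold. Otherwise

$$\theta^-(s)<\nu<\mu<\theta^+(s).$$

One of $r,t$ is at distance $\ell$ from $s$. Since $w-1<\ell<4w$, it is among the $4w$ integers before or after $W$. By the uniqueness in Lemma A.1, $(s,\nu)$ or $(s,\mu)$ was put in $\Theta(U,L)$. ■

### A.2 Separation

Consider an open change $k$ of a canonical fit, at position $s$, with $\sigma_k=\uparrow$. Let $(r,s]$ and $(s,t]$ be the adjacent blocks. Their values are $\nu=\hat\mu(r,s)<\mu=\hat\mu(s,t)$. The *slack* of a block is its length minus its number of segments.

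**Lemma A.2** *Suppose $(s,t]$ has $m$ segments and slack $\delta$, and let $0\le i<m$.*

1. *If $\sigma_{k+i}=\uparrow$, then $\hat\mu(s,u)>\nu$ for all $u>s$ in $[\![s+i,s+i+\delta]\!]$.*
2. *If $\sigma_{k+i}=\downarrow$, then $\hat\mu(s,s+i)\le\mu$.*

**Proof** The changes $k+1,\dots,k+m-1$ are tied. They can be moved to any increasing positions inside the block, and the fit stays canonical. In particular, for $i\ge1$, change $k+i$ can be put at any $u\in[\![s+i,s+i+\delta]\!]$.

If that change is $\uparrow$, slightly lowering the value on $(s,u]$ preserves all constraints, because $\nu<\mu$. Improvement gives $\hat\mu(s,u)\ge\mu>\nu$. If it is $\downarrow$, slightly raising the value preserves them, so $\hat\mu(s,u)\le\mu$.

It remains to treat $i=0$ and $s<u\le s+\delta$. The $m$ segments fit inside $(u,t]$, so change $k$ can be moved to $u$. This replaces $\mu$ by $\nu$ on $(s,u]$, which contradicts Improvement if $\hat\mu(s,u)\le\nu$. ■

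**Proof of Theorem 3.4** Free changes need no threshold, and $\downarrow$ is symmetric to $\uparrow$. In the situation above, we must find a threshold of rank $k$ and position $s$ in $[\nu,\mu]$. Assume that none of the third kind lies there.

Suppose first that $\delta\ge1$. If the right block contained a tied $\downarrow$ change, the first would be $k+i^+$, and we would have $\sigma_{k+i^+-1}=\uparrow$. Lemma A.2, applied to $i^+-1$ and to $i^+$, would give

$$\nu<\hat\mu(s,s+i^+)\le\mu,$$

contrary to our assumption. So all its tied changes are $\uparrow$, and Lemma A.2 gives $\hat\mu(s,u)>\nu$ for every $s<u<t$.

Suppose next that $\delta=0$. Then $t-s=m\le K$. Lemma A.2, with $i=u-s$, gives $\hat\mu(s,u)>\nu$ for every $s<u<t$ in $U_{s-k}$.

Reversing both time and the order of $D$ preserves the arrows, and gives the corresponding facts for the left block. If its slack is positive, then $\hat\mu(u,s)<\mu$ for every $r<u<s$. If its slack is zero, then $s-r\le K$ and this inequality holds for every $r<u<s$ in $U_{s-k}$.

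If both slacks are positive, $(r,s,t)$ is thus a $([\![1,n-1]\!],n)$-rise. If at least one is zero, it is a $(U_{s-k},K)$-rise. Proposition 3.3 supplies a threshold of the first or second kind, respectively. ■

### A.3 Lower envelopes

We use the following theorem of Hart and Sharir [6]. A sequence on $N$ symbols with no equal neighbours and no subsequence $x,y,x,y,x$ with $x\ne y$ has length $O(N\alpha(N))$. Its application to envelopes is standard [10].

**Lemma A.3** *Let $f_1,\dots,f_N$ be functions on $D$ such that, for $i<j$, $f_i-f_j$ is a known constant or a known function $c+g_{s,t}$. Restrict each $f_i$ to a closed interval, all of these containing the same end of $D$. At each covered point, call the first index attaining the minimum the winner. Then there are $O(N\alpha(N))$ maximal intervals with a constant winner, called pieces. The pieces of all the subfamilies in a balanced binary tree on the indices can be computed in $O(N\alpha(N)\log 2N)$ time and space.*

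**Proof** Say all the intervals contain the right end of $D$. In an alternation of length five between two winners $i<j$, both functions are defined from the second term on. The last four terms contain the pattern $i,j,i$. This is impossible because $\{f_i\le f_j\}$ is an interval. The theorem of [6] gives the count.

To merge two envelopes, overlay their pieces and use (O3) at most once on each resulting interval. Each level of the tree costs $O(N\alpha(N))$. ■

### A.4 Solving a batch

**Proof of Proposition 5.1** Every range in the batch contains an end of $D$. By splitting into four subproblems, we may assume that all source ranges $J_a$ share an end of $D$, and that all target ranges $I_b$ do too. Let $h$ be the largest source position.

Apply Lemma A.3 to the functions $f_a=F(a)+g_{s_a,h}$ on $J_a$, ordered by increasing position. Let $X_1,\dots,X_q$ be the closures of the pieces, from left to right, and $a_1,\dots,a_q$ their winners. Then $q=O(N\alpha(N))$ and $X_j\subset J_{a_j}$. The answer for target $b$ is the minimum of row $b$ of the matrix

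$$A(b,j)=\min_{\mu\in X_j\cap I_b}\big\{f_{a_j}(\mu)+g_{h,s_b}(\mu)\big\}.$$

An entry and its minimizer take $O(1)$ time, by clipping $\hat\mu(s_{a_j},s_b)$ to $X_j\cap I_b$. We give two ways of finding the row minima.

**Randomized version.** Suppose each target has a finite number $z_b$. We first show how to list the pairs with $A(b,j)<z_b$, for $j$ in a given set of columns.

Apply Lemma A.3 to the functions $\phi_b=g_{h,s_b}-z_b$ on $I_b$, ordered by decreasing position. Say that a node of the tree *hits* column $j$ if $A(b,j)<z_b$ for some $b$ below it. In that case $f_{a_j}(\mu)+\phi_b(\mu)<0$ at some $\mu\in X_j\cap I_b$, and the same holds for the winner of the node at $\mu$. It is therefore enough to test the winners of the pieces that meet $X_j$.

Two different $X_j$ meet at most one common piece. Given a sorted list of columns, one simultaneous scan thus finds those hit by the node, in time linear in the numbers of columns and pieces.

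Start at the root and proceed depth first, passing to the children only the columns that are hit. The leaves give the required pairs. If there are $Z$ of them, at most $O(Z\log N)$ columns are passed down in all. The total time is

$$O\big(N\alpha(N)\log N+Z\log N\big). \tag{3}$$

The envelopes and the lists along one branch take $O(N\alpha(N)\log N)$ space. The pairs need not be stored.

We now use random sampling, in the manner of Clarkson and Shor [3]. Since $I_b$ contains an end of $D$, a row with a finite entry has one in its first or last column. Discard the other rows. Put the columns in uniformly random order, and initialize $z_b$ as the minimum of row $b$ over column $1$, column $q$ and the first random column.

In round $i=0,1,\dots$, take the next $2^i$ columns, or all that remain. List their entries below $z_b$, and update each $z_b$ at the end of the round. After the last round, $z_b$ is the row minimum, whatever the order.

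An entry is listed in round $i$ only if it is strictly smaller than the entries of its row in the first $2^i$ random columns. By symmetry this has probability at most $1/(2^i+1)$. So $\mathbb E Z\le N$ in each round. Summing (3) over $O(\log N)$ rounds gives the bound.

**Deterministic version.** The columns with $X_j\subset I_b$ form a prefix or a suffix. At most one other column meets $I_b$, and we evaluate it directly. Split each prefix or suffix into dyadic ranges of columns, with at most two of each size.

There are $O(\log N)$ sizes, which we treat one at a time. It thus suffices to solve a range of $q'$ columns, with its $N'$ assigned rows, in $O((q'+N')\log N)$ time and linear space. We use a sweep of the kind used for kinetic convex hulls [1].

For these rows and columns, put

$$A_p(b,j)=\min_{\mu\in X_j}\big\{f_{a_j}(\mu)+g_{h,s_b}(\mu)-p\mu\big\},$$

so that $A_0=A$. A triple $i<j<l$ *passes* in row $b$ if $A_p(b,j)<\min\{A_p(b,i),A_p(b,l)\}$ for some $p$. Operation (O4) decides this. We need two facts.

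*(a) A triple that passes in row $b$ passes in every row $b'$ with $s_{b'}\ge s_b$.*

Suppose it passes with slope $p$ and margin $\varepsilon>0$, and let $\xi$ attain $A_p(b,j)$. The continuous convex function $E=g_{s_b,s_{b'}}$ has an affine minorant $\lambda$ with $E(\xi)-\lambda(\xi)<\varepsilon$. Adding $E-\lambda$ does not lower the two outer minima, and raises the middle one by less than $\varepsilon$. So the triple passes in row $b'$, with $p$ increased by the slope of $\lambda$.

*(b) If all consecutive triples of an increasing list of columns pass in row $b$, the minimum of row $b$ on the list can be found by binary search.*

For $i<j$, choose $x$ with $\max X_i\le x\le\min X_j$. Then $A_p(b,j)+px$ is non-increasing in $p$ and $A_p(b,i)+px$ is non-decreasing. So $\Delta_{ij}(p)=A_p(b,j)-A_p(b,i)$ is non-increasing. A passing triple has some $p$ with $\Delta_{ij}(p)<0<\Delta_{jl}(p)$. If $\Delta_{ij}(0)\ge0$, then $p>0$ and hence $\Delta_{jl}(0)>0$. Along the list, the row is therefore strictly decreasing and then non-decreasing.

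Now process the rows by decreasing position, keeping the surviving columns in a balanced search tree with links between neighbours. For each consecutive triple, find the first row in this order in which it fails, if any. By (a), binary search does this. Keep these failures in a priority queue.

Before treating a row, repeatedly delete the middle column of a consecutive triple that fails in it, and update the $O(1)$ affected triples. By (a), that triple fails in all remaining rows. Taking $p=0$ shows that the deletion changes none of their minima. When no triple fails, use (b).

There are at most $q'$ deletions. Each triple, deletion and row costs $O(\log N)$, as required. ■

### A.5 Penalized problems

**Proof of Theorem 6.1** Among fits of least penalized cost, choose one that minimizes the sum of the fitted values, and then the number of segments. Improvement holds for modifications that keep the walk. These are the only ones used to prove Blocks and Lemma A.2, so both still apply.

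No block visits a state twice. Otherwise we could merge the two segments concerned, and all those between them, without changing the fitted values or raising the penalty. So each block has at most $S$ segments.

Consider an open $\uparrow$ change between blocks $(r,s]$ and $(s,t]$, and let $\ell=\min(s-r,t-s)$.

- If $\ell>2S$, both slacks exceed $\ell/2$. Lemma A.2 with $i=0$, and its mirror image, show that $(r,s,t)$ is a $([\![1,n-1]\!],n)$-rise.
- If $\ell\le2S$, one of the two block values is among $\hat\mu(s-i,s)$ and $\hat\mu(s,s+i)$, for $1\le i\le2S$.

For each $\uparrow$ edge, create gates from $\Theta([\![1,n-1]\!],n)$ and from these at most $4S$ further thresholds per position. Treat $\downarrow$ edges symmetrically, and give each free edge one gate per position. Each gate inherits from its edge a penalty $\beta$, a state before it and a state after it. Add a start gate at $0$ for each initial state and a terminal gate at $n$ for each final state, with no penalty. There are $O(n\log n)$ gates, and every open change of the chosen fit passes through one belonging to its edge.

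Let $\pi_j(x,y)$ be the least penalty of a walk of $j$ edges from $x$ to $y$. Let $x_a$ be the state after $a$ and $y_b$ the state before $b$. Replace (2) by

$$F(b)=\beta_b+\min_{0\le j<S}\ \min_{a:\ s_a+j<s_b}\ \min_{\mu\in J_a\cap I_b}\big\{F(a)+\pi_j(x_a,y_b)+g_{s_a,s_b}(\mu)\big\}.$$

Every chain gives a fit of the same cost, by cutting $(s_a,s_b]$ into $j+1$ segments of equal value. The chosen fit gives a chain of no larger cost. So the least value of $F$ at a terminal gate is the optimum.

Form one batch for each dyadic $Q$ with $\min Q^+\le n$ and each $(x,y,j)$ with $\pi_j(x,y)<\infty$. Its sources have $x_a=x$, $s_a+j\in Q^-$ and $F(a)<\infty$. Its targets have $y_b=y$ and $s_b\in Q^+$. Within a batch the penalties do not depend on the source, so they can be added afterwards.

Process the batches by increasing $\min Q^+$. As in Section 3, each value is final before it is used. Each gate belongs to $O(\log n)$ batches, so their total size is $O(n\log^2n)$. Proposition 5.1 completes the proof. ■
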